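# A sharp false-edge barrier for consistent local minimizers of the lasso-penalized matrix normal likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix-valued observations, such as gene-by-tissue arrays or channel-by-time recordings, are often modelled with one sparse precision matrix for the rows and another for the columns. The SMGM estimator fits both by adding two lasso penalties to the likelihood, and a recent theorem asserts that its objective has a local minimizer converging at the sparse rates. We disprove this assertion and find a barrier that no choice of tuning removes.

Suppose that $n$ matrices of size $p\times q$ are observed, the column precision matrix is the identity, and the row precision matrix has eigenvalues bounded away from zero and infinity. Let $q\to\infty$, $\log p=O(\log q)$ and $\max(p/q,q/p)=o(n)$. Consider any local minimizer that is consistent in spectral norm up to scale and is not diagonal in both factors. With probability tending to one, for all positive tuning parameters at once, it selects at least a fraction $\alpha_*-o(1)$ of all column edges, where $\alpha_*\approx0.3002$. Its squared Frobenius error for the column factor is at least $(r_*-o(1))q^2/(np)$, where $r_*\approx0.139$. When $p\asymp q$ and the row graph has enough strong edges, both constants are best possible, and we find the exact tuning threshold at which consistent local minimizers disappear. The obstruction is of second order: in that regime sparser stationary points exist, but they are not local minimizers.

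## 1. Introduction

In many studies each subject contributes a table of measurements, indexed for instance by gene and tissue, or by electrode and time. The matrix normal model describes such data by i.i.d. $p\times q$ matrices $Y_1,\dots,Y_n$ with $\operatorname{vec}(Y_i)\sim N(0,\Gamma^{-1}\otimes\Omega^{-1})$. The zeros of $\Omega$ and $\Gamma$ define a row graph and a column graph.

Write $|M|_1=\sum_{j\ne k}|M_{jk}|$. Leng and Tang [1] and Yin and Li [2] proposed to estimate both graphs by minimizing

$$
g(\Omega,\Gamma)=\frac1{npq}\sum_{i=1}^n\operatorname{tr}(Y_i\Gamma Y_i^\top\Omega)-\frac{\log\det\Omega}{p}-\frac{\log\det\Gamma}{q}+\lambda_1|\Omega|_1+\lambda_2|\Gamma|_1 \tag{1}
$$

over positive definite matrices. The result is known as the SMGM estimator. It is computed by alternating graphical lasso steps.

Sun and Khare [3] identified errors in the consistency proofs of [1, 2] and offered a new proof. Let $s_1$ and $s_2$ count the nonzero off-diagonal entries of the true matrices $\Omega_0$ and $\Gamma_0$. Theorem 2.1 of [3] states that, under five assumptions, $g$ has a local minimizer with

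$$
\|\hat\Omega-\Omega_0\|_F^2=O_P\Big(\frac{(p+s_1)\log p}{nq}\Big),\qquad \|\hat\Gamma-\Gamma_0\|_F^2=O_P\Big(\frac{(q+s_2)\log q}{np}\Big). \tag{2}
$$

Other guarantees concern finitely many alternating steps [4], separate fits of the two factors [5], or an algorithm that renormalizes after each step [6]. For the unpenalized maximum likelihood estimator, near-optimal bounds are given in [7, 8].

We ask how sparse and how accurate a local minimizer of (1) can be when the tuning parameters are chosen as favourably as possible. Our **main result** is Theorem 2.1. It assumes $\Gamma_0=I$, bounded spectra and mild growth conditions. It shows that a consistent local minimizer with any edge at all contains, asymptotically, more than 30% of the possible column edges. All of these edges are false. The squared error of $\hat\Gamma$ is then at least of order $q^2/(np)$, so (2) fails by a factor $q/\log q$. Theorem 2.5 treats sparse nondiagonal $\Gamma_0$ with unit diagonal and small enough $|\Gamma_0|_1$, when $p=O(q)$. There the edge density of a consistent local minimizer must either vanish or exceed 30% in the limit.

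The mechanism is as follows. The likelihood is constant along $(c\Omega,\Gamma/c)$, and minimizing over $c$ turns the penalty into $2(\lambda_1\lambda_2|\Omega|_1|\Gamma|_1)^{1/2}$. This is concave in $|\Gamma|_1$. At a local minimizer, the curvature of the likelihood must overcome that concavity, which forces the selected entries to average at least half the threshold in size. Soft-thresholded Gaussian noise has this property only when the threshold is at most $1.036\ldots$ standard deviations.

Our **second result**, Theorem 4.1, shows that the constants are exact when $p\asymp q$ and the row graph has enough strong edges. In that regime there is a critical value of $\lambda_1\lambda_2$. Below it we construct a dense local minimizer and a sparser stationary point that is not a local minimizer. Above it there is no consistent local minimizer.

Several ingredients are borrowed. That penalties on the factors of a product induce a nonconvex penalty is familiar; see Hoff [9]. The Gaussian soft-thresholding formulas are classical [10]. We use the random-operator bound of Pisier [11] in the form given in [7]. From He and Cheng [8] we take the idea of applying symmetry and Gaussian concentration to a constrained optimizer. Earlier negative results for $\ell_1$ methods, such as [12, 13], concern convex problems and have different causes. We know of no earlier bound of the present kind for (1).

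Section 2 proves the lower bounds. Section 3 gives a counterexample to (2) and locates the gap in its proof. Section 4 states the threshold theorem, which is proved in the Appendix.

## 2. High-dimensional lower bounds for the SMGM estimator

The data follow the matrix normal law with precision matrices $\Omega_0=\Sigma_0^{-1}$ and $\Gamma_0=\Psi_0^{-1}$. These matrices and $p,q\ge2$ may depend on $n$. We write $\|\cdot\|$ for the spectral norm and $M_{\rm off}$ for the off-diagonal part of $M$. The constants $c,C$ may change from line to line and may depend on the constants in the assumptions.

*Assumption* 1. The eigenvalues of $\Omega_0$ and $\Gamma_0$ lie in $[\tau,1/\tau]$ for a fixed $\tau>0$.

This is the eigenvalue condition of [3].

*Assumption* 2. As $n\to\infty$, we have $q\to\infty$, $\log p=O(\log q)$ and $\max(p/q,q/p)=o(n)$.

The last requirement is implied by Assumption 1 of [3]. When $p\asymp q$, it allows $n$ to grow arbitrarily slowly relative to the dimensions.

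Fix any sequence $\delta_n\to0$. The set of *consistent* pairs is

$$
\mathcal W_n=\{(\Omega,\Gamma):\ \|c\Omega-\Omega_0\|\le\delta_n\text{ and }\|\Gamma/c-\Gamma_0\|\le\delta_n\text{ for some }c>0\}.
$$

Let $N=q(q-1)/2$, and let $\alpha(\Gamma)$ be the fraction of the $N$ pairs $j>k$ with $\Gamma_{jk}\ne0$. For a $d\times d$ positive definite matrix $M$, we use the scale-free loss

$$
\mathcal L(M)=\frac1d\inf_{c>0}\|cM-I\|_F^2=\frac{\|M-(\operatorname{tr}M/d)I\|_F^2}{\|M\|_F^2}.
$$

If $\|M-I\|\le\delta$, then

$$
(1+\delta)^{-2}\|M_{\rm off}\|_F^2\le d\,\mathcal L(M)\le\|M-I\|_F^2. \tag{3}
$$

Let $Z$ be standard normal with density $\varphi$. For $t\ge0$ put

$$
\alpha(t)=P(|Z|>t),\qquad \mu(t)=E(|Z|-t)_+=2\varphi(t)-t\alpha(t),\qquad r(t)=E(|Z|-t)_+^2 .
$$

The ratio $t\alpha(t)/(2\varphi(t))=\int_0^\infty e^{-x-x^2/(2t^2)}dx$ increases strictly from 0 to 1. Hence $t\alpha(t)-2\mu(t)=3t\alpha(t)-4\varphi(t)$ changes sign exactly once, from negative to positive. Call its root $t_*$. Numerically,

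$$
t_*\approx1.036,\qquad \alpha_*:=\alpha(t_*)\approx0.3002,\qquad r_*:=r(t_*)\approx0.139 .
$$

**Theorem 2.1** (False-edge barrier). *Suppose that Assumptions 1–2 hold and $\Gamma_0=I$, and fix $\epsilon>0$. With probability tending to one, the following holds simultaneously for all $\lambda_1,\lambda_2>0$. Every local minimizer $(\hat\Omega,\hat\Gamma)\in\mathcal W_n$ of $g$ either has both factors diagonal, or satisfies*

$$
\alpha(\hat\Gamma)\ge\alpha_*-\epsilon\qquad\text{and}\qquad \mathcal L(\hat\Gamma)\ge(r_*-\epsilon)\frac q{np}.
$$

The diagonal alternative is impossible for large $n$ if $\Omega_0$ has an off-diagonal entry bounded away from zero. Since the statement is simultaneous in $\lambda_1,\lambda_2$, it covers data-driven tuning.

We begin with the optimality conditions. Put $\rho_1=p\lambda_1$ and $\rho_2=q\lambda_2$.

**Lemma 2.2.** *Let $(\Omega,\Gamma)$ be a local minimizer of $g$, with $\lambda_1,\lambda_2>0$. There are subgradients $Z_1,Z_2$ of $|\cdot|_1$ at $\Omega,\Gamma$ such that*

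$$
\Omega^{-1}=\frac1{nq}\sum_iY_i\Gamma Y_i^\top+\rho_1Z_1,\qquad \Gamma^{-1}=\frac1{np}\sum_iY_i^\top\Omega Y_i+\rho_2Z_2. \tag{4}
$$

*Moreover,*

$$
\lambda_1|\Omega|_1=\lambda_2|\Gamma|_1. \tag{5}
$$

*If $m_J$ is the number of edges of $\Gamma$ inside a vertex set $J$, then*

$$
\rho_2\,m_J\le\|(\Gamma^{-1})_{JJ}\|^2\,|\Gamma|_1. \tag{6}
$$

*Proof.* Equations (4) are the first-order conditions for the two blocks. Differentiating $g(c\Omega,\Gamma/c)$ at $c=1$ gives (5).

For (6), we may assume $m_J>0$. Let $H$ equal the sign of $\Gamma_{\rm off}$ on $J\times J$ and zero elsewhere. For small $|s|$, the matrix $\Gamma_s=\Gamma+sH$ has $|\Gamma_s|_1=|\Gamma|_1+2sm_J$. Put $c_s=(|\Gamma_s|_1/|\Gamma|_1)^{1/2}$. By (5),

$$
g(c_s\Omega,\Gamma_s/c_s)=(\text{affine in }s)-q^{-1}\log\det\Gamma_s+2\lambda_2|\Gamma|_1\big(1+2sm_J/|\Gamma|_1\big)^{1/2}.
$$

This smooth function has a local minimum at $s=0$. Its second derivative there is nonnegative, so

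$$
\frac{2\lambda_2m_J^2}{|\Gamma|_1}\le\frac1q\operatorname{tr}(\Gamma^{-1}H\Gamma^{-1}H)\le\frac{2m_J}q\|(\Gamma^{-1})_{JJ}\|^2. \qquad\square
$$

For $x\in\mathbb R^N$, let $x_k^*$ be its $k$th largest magnitude, and let $\|x\|_{[k]}$ be the Euclidean norm of its $k$ largest entries in magnitude. Put $b_k=\sqrt{k\log(eN/k)}$. This sequence is increasing, with $b_k^2\ge\max(k,\log N)$ and $b_N=\sqrt N$.

**Lemma 2.3.** *Let $G$ be a standard Gaussian vector and $\mathcal E$ a Borel set with $P(G\in\mathcal E)\ge1/2$. Let $f:\mathcal E\to\mathbb R^N$ be $L$-Lipschitz, with $E[f(G)1_{\mathcal E}(G)]=0$. For $x\ge0$,*

$$
P\big(G\in\mathcal E,\ \|f(G)\|_{[k]}>CL(b_k+\sqrt x)\text{ for some }k\big)\le e^{-x}.
$$

*Proof.* For a unit vector $a$, extend $\langle a,f\rangle$ to an $L$-Lipschitz function $h$ on the whole space. Since $\operatorname{Var}h\le L^2$ and $E[h1_{\mathcal E}]=0$, we have $|Eh|\le2L$. Gaussian concentration gives $P(h>2L+Ls)\le e^{-s^2/2}$.

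Take a $1/2$-net of the unit sphere on each support of size $k$. There are at most $\binom Nk5^k\le e^{3b_k^2}$ net points, and $\|f\|_{[k]}$ is at most twice the maximum of $\langle a,f\rangle$ over them. Choose $s^2=8b_k^2+2x$ and sum over $k$. $\square$

The matrices $X_i=\Omega_0^{1/2}Y_i\Gamma_0^{1/2}$ have independent standard normal entries. Define

$$
S_1(V)=\frac1{nq}\sum_iX_iVX_i^\top,\qquad S_2(U)=\frac1{np}\sum_iX_i^\top UX_i,\qquad \sigma=(np)^{-1/2}.
$$

Let $v(M)\in\mathbb R^N$ list the below-diagonal entries of a $q\times q$ matrix, and put $\xi=v(S_2(I))/\sigma$. We write $\operatorname{soft}_t$ for coordinatewise soft thresholding at level $t$.

From now on, statements are made on events whose probability tends to one. The $o(\cdot)$ terms are uniform over the tuning parameters and the minimizers under consideration.

**Lemma 2.4.** *Under Assumption 2, there are a standard Gaussian vector $\zeta\in\mathbb R^N$ and an absolute constant $\epsilon_0>0$ with the following properties.*

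*(a) Uniformly in $k$, we have $\|\xi-\zeta\|_{[k]}=o(b_k)$ and $\|\zeta\|_{[k]}\le Cb_k$.*

*(b) For $k\le2\epsilon_0N$, we have $\|\zeta\|_{[k]}\le1.5\,b_k$ and $\zeta_k^*\ge1.3\,b_k/\sqrt k$.*

*(c) Let $\eta_n\to0$. Uniformly over $t\ge0$ and $\|y-\zeta\|_2\le\eta_n\sqrt N$, the vector $\theta=\operatorname{soft}_t(y)$ satisfies*

$$
\|\theta\|_0/N=\alpha(t)+o(1),\qquad\|\theta\|_1/N=\mu(t)+o(1),\qquad\|\theta\|_2^2/N=r(t)+o(1).
$$

*The same holds on any deterministic set of $(1-o(1))N$ coordinates.*

*Proof.* Use the Bartlett decomposition $\sum_iX_i^\top X_i=TT^\top$. The strictly lower triangular part $T_0$ has independent standard normal entries below the diagonal, and $T_{kk}^2\sim\chi^2_{np-k+1}$. Put $\zeta=v(T_0)$.

By the law of large numbers, $\sum_l e^{\zeta_l^2/2.2}\le C_0N$ for an absolute constant $C_0$. Jensen's inequality on the $k$ largest coordinates gives $\|\zeta\|_{[k]}^2\le2.2k\log(C_0N/k)$. This proves both upper bounds on $\|\zeta\|_{[k]}$.

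For small $k/N$, the Gaussian tail bound gives $\alpha(1.3b_k/\sqrt k)\ge2(k/N)^{0.9}$. The number of coordinates with magnitude above this level is binomial, with mean at least $\max(2k,2N^{0.1})$. Chernoff's inequality and a union bound complete (b).

For $j>k$,

$$
\xi_{jk}=\sigma T_{kk}\zeta_{jk}+\sigma(T_0T_0^\top)_{jk}.
$$

Since $q=o(np)$, we have $\max_k|\sigma T_{kk}-1|=o(1)$. The event $\|T_0\|\le C\sqrt q$ has probability tending to one [14, Theorem 4.4.5]. On it, the map $T_0\mapsto\sigma v(T_0T_0^\top)$ is Lipschitz with constant $C\sigma\sqrt q=o(1)$. Changing the sign of row $j$ preserves the event and reverses every coordinate involving $j$. So Lemma 2.3 applies with $x=\log N$, which completes (a).

For $y=\zeta$, the three averages in (c) are monotone in $t$. They converge pointwise to continuous limits that vanish at infinity, and hence converge uniformly. Soft thresholding is 1-Lipschitz, so the last two limits extend to general $y$. For the first, note that at most $\eta_nN$ coordinates of $y-\zeta$ exceed $\sqrt{\eta_n}$ in magnitude. The argument is the same on a deterministic subset of coordinates. $\square$

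We also need a published bound. It is [7, Theorem C.1 of the supplement], restated in [8, (3.8)]. With probability at least $1-2^{-c(p+q)}$,

$$
\Big\|\sum_iX_iVX_i^\top\Big\|_F\le C\sqrt n\,(p+q)\|V\|_F\quad\text{for all traceless }V.
$$

Apply it to the $X_i$ and to their transposes, and use the standard bounds on the extreme singular values of a Gaussian matrix [14]. With $\gamma=C(p+q)/\sqrt{npq}\to0$, the following event $\mathcal G$ then has probability tending to one:

$$
\begin{gathered}
\|S_1(I)-I\|\le\gamma,\qquad\|S_2(I)-I\|\le\gamma,\\
\|S_1(V)\|_F\le\gamma\sqrt{p/q}\,\|V\|_F,\quad\|S_2(U)\|_F\le\gamma\sqrt{q/p}\,\|U\|_F\quad\text{for traceless }U,V.
\end{gathered}\tag{7}
$$

Since $p\langle V,S_2(U)\rangle=q\langle S_1(V),U\rangle$, on $\mathcal G$ we also have

$$
|\langle V,S_2(U)\rangle|\le\gamma\sqrt{q/p}\,\|U\|_F\|V\|_F\quad\text{for traceless }V\text{ and arbitrary }U. \tag{8}
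$$

In particular, $\|S_2(U)_{\rm off}\|_F\le\gamma\sqrt{q/p}\,\|U\|_F$ for every $U$.

*Proof of Theorem 2.1.* By (5), one factor of a local minimizer is diagonal if and only if the other is. Let $(\Omega,\Gamma)\in\mathcal W_n$ be a local minimizer with neither factor diagonal.

**Normalization and convexity.** The substitution $(\Omega,\Gamma,\lambda_1,\lambda_2)\mapsto(c\Omega,\Gamma/c,\lambda_1/c,c\lambda_2)$ preserves local minimality. So we may assume $\operatorname{tr}\Gamma=q$. Put $A=\Sigma_0^{1/2}\Omega\Sigma_0^{1/2}$. With $\delta=C\delta_n$, the pair $(A,\Gamma)$ lies in the convex set

$$
\mathcal K=\{(A,\Gamma):\|A-I\|\le\delta,\ \|\Gamma-I\|\le\delta,\ \operatorname{tr}\Gamma=q\}.
$$

Equations (4) become

$$
A^{-1}=S_1(\Gamma)+\rho_1\Omega_0^{1/2}Z_1\Omega_0^{1/2},\qquad\Gamma^{-1}=S_2(A)+\rho_2Z_2. \tag{9}
$$

Evaluating the first equation of (4) at a nonzero off-diagonal entry of $\Omega$ shows that $\rho_1\le C$.

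Up to an additive constant, $pq$ times the unpenalized objective is

$$
F(A,\Gamma)=p\langle\Gamma,S_2(A)\rangle-q\log\det A-p\log\det\Gamma .
$$

By (8), its second derivative on $\mathcal K$ in a direction $(U,V)$ with $\operatorname{tr}V=0$ is at least

$$
\big((1+\delta)^{-2}-\gamma\big)\big(q\|U\|_F^2+p\|V\|_F^2\big)\ge\tfrac12\big(q\|U\|_F^2+p\|V\|_F^2\big).
$$

We will use the following consequence of strong convexity. Minimize $F$ plus a convex penalty over a closed convex subset of $\mathcal K$, with minimizer $(A',\Gamma')$. If this constrained objective has a subgradient $(G_1,G_2)$ at a feasible point $(A'',\Gamma'')$, then

$$
q\|A''-A'\|_F^2+p\|\Gamma''-\Gamma'\|_F^2\le4\big(\|G_1\|_F^2/q+\|G_2\|_F^2/p\big). \tag{10}
$$

**A reference fit with an empty column graph.** The matrix $A$ depends on the data, so the entries of $S_2(A)$ are not directly tractable. We compare $A$ with a fit that has a useful symmetry.

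For $\rho\in[0,C]$ and $X=(X_1,\dots,X_n)\in\mathcal G$, let $(A^\circ,D^\circ)$ minimize

$$
F(A',D')+q\rho\,|\Omega_0^{1/2}A'\Omega_0^{1/2}|_1
$$

over the pairs $(A',D')\in\mathcal K$ with $D'$ diagonal. Define $w(\rho,X)=v(S_2(A^\circ-I))/\sigma$. We claim that

$$
\sup_{0\le\rho\le C}\|w(\rho,X)\|_{[k]}=o(b_k)\quad\text{uniformly in }k. \tag{11}
$$

Let $X,X'\in\mathcal G$, and let primes denote quantities computed from $X'$. The first line of (7) gives

$$
\|S_1(V)-S_1'(V)\|_F\le\frac{C\|V\|\,\|X-X'\|_F}{\sqrt{nq}},\qquad
\|S_2(U)-S_2'(U)\|_F\le\frac{C\|U\|\,\|X-X'\|_F}{\sqrt{np}}.
$$

At the minimizer for $X'$, the difference of the two gradients of $F$ is a subgradient for the problem with data $X$. Thus (10) yields

$$
\|A^\circ-A^{\circ\prime}\|_F\le C\|X-X'\|_F/\sqrt{nq}.
$$

Now write

$$
S_2(A^\circ-I)-S_2'(A^{\circ\prime}-I)=S_2(A^\circ-A^{\circ\prime})+(S_2-S_2')(A^{\circ\prime}-I).
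$$

Apply (8) to the first term, and use $\|A^{\circ\prime}-I\|\le\delta$ in the second. This shows that $w(\rho,\cdot)$ is $C(\gamma+\delta)$-Lipschitz on $\mathcal G$.

Changing the sign of column $j$ in every $X_i$ preserves $\mathcal G$ and the reference objective. It therefore leaves $A^\circ$ unchanged and reverses every coordinate of $w$ involving $j$. Hence $E[w1_{\mathcal G}]=0$.

Finally, every subgradient of $|\cdot|_1$ in dimension $p$ has Frobenius norm at most $p$. So (10) gives $\|A^\circ(\rho)-A^\circ(\rho')\|_F\le Cp|\rho-\rho'|$, and (8) gives

$$
\|w(\rho,X)-w(\rho',X)\|_2\le C(p+q)\sqrt p\,|\rho-\rho'|.
$$

Apply Lemma 2.3 on a grid of mesh $(p+q)^{-2}$, with $x$ a large multiple of $\log q$. Since $\log p=O(\log q)$ and $\sqrt x\le Cb_k$, a union bound proves (11).

**Reduction to soft thresholding.** Write $\Gamma=D+O$, where $D$ is diagonal and $O=\Gamma_{\rm off}$. Put $R=\Gamma^{-1}-D^{-1}+O$. Since $R=O-\Gamma^{-1}OD^{-1}$, we have $\|R\|_F\le C\delta\|O\|_F$.

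The pair $(A,D)$ is feasible for the reference problem with $\rho=\rho_1$. By (9), that problem has the subgradient $(-qS_1(O),\,p\operatorname{diag}R)$ at $(A,D)$. From (7), (10) and (8) we obtain

$$
\|A-A^\circ\|_F\le C\sqrt{p/q}\,\|O\|_F,\qquad\|S_2(A-A^\circ)_{\rm off}\|_F\le C\gamma\|O\|_F. \tag{12}
$$

Set $\theta=-v(\Gamma)/\sigma$, $t=\rho_2/\sigma$ and $m=\|\theta\|_0\ge1$. The off-diagonal part of the second equation in (9) says exactly that

$$
\theta=\operatorname{soft}_t(y),\qquad y=v\big(S_2(A)-R\big)/\sigma. \tag{13}
$$

Write $y=\zeta+u$, so that

$$
u=(\xi-\zeta)+w(\rho_1,X)+v\big(S_2(A-A^\circ)-R\big)/\sigma .
$$

Lemma 2.4(a), (11) and (12) give $\|u\|_{[k]}\le o(1)(b_k+\|\theta\|_2)$ for all $k$. Since $\|\theta\|_2\le\|y\|_{[m]}$, it follows that

$$
\|\theta\|_2\le Cb_m,\qquad\|u\|_{[m]}=o(b_m),\qquad\|u\|_2=o(\sqrt N). \tag{14}
$$

The curvature condition (6), with $J$ the full vertex set, reads

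$$
tm\le(2+o(1))\|\theta\|_1. \tag{15}
$$

**Sparse solutions are impossible.** Suppose $m\le\epsilon_0N$. We have $y_{m+1}^*\le t$ and $\zeta_{2m}^*\le y_{m+1}^*+u_m^*$. Decreasing $\epsilon_0$ if necessary, Lemma 2.4(b) gives $\zeta^*_{2m}\ge1.25\,b_m/\sqrt m$. By (14), $u_m^*=o(b_m/\sqrt m)$. Hence $t\ge1.2\,b_m/\sqrt m$ for large $n$.

On the other hand,

$$
\|\theta\|_1+tm\le\sqrt m\,\|y\|_{[m]}\le1.55\sqrt m\,b_m\le1.3\,tm.
$$

Thus $\|\theta\|_1\le0.3\,tm$, which contradicts (15).

**Dense solutions.** We now know that $m>\epsilon_0N$. By (14), Lemma 2.4(c) applies. It gives $\alpha(t)\ge\epsilon_0/2$, so $t$ is bounded. Then (15) becomes $t\alpha(t)\le2\mu(t)+o(1)$. Consequently,

$$
\begin{gathered}
t\le t_*+o(1),\qquad\alpha(\Gamma)=\alpha(t)+o(1),\\
|\Gamma|_1=q^2\sigma\,(\mu(t)+o(1)),\qquad\|O\|_F^2=q^2\sigma^2\,(r(t)+o(1)).
\end{gathered}\tag{16}
$$

The functions $\alpha(t)$ and $r(t)$ are continuous and decreasing. The theorem follows from (3). $\square$

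When the column graph has edges, the preceding argument no longer excludes very sparse solutions. It still excludes a whole range of densities.

**Theorem 2.5** (A gap in the attainable densities). *Suppose that Assumptions 1–2 hold, $p=O(q)$, $\Gamma_0$ has unit diagonal, $s_2=o(q)$ and $\sqrt{np}\,|\Gamma_0|_1=o(q^2)$. Fix $\epsilon>0$. With probability tending to one, there are no $\lambda_1,\lambda_2>0$ for which $g$ has a local minimizer in $\mathcal W_n$ with*

$$
\epsilon\le\alpha(\hat\Gamma)\le\alpha_*-\epsilon .
$$

Assumptions 3 and 4 of [3] together already force $s_2=o(q)$. The condition on $|\Gamma_0|_1$ is then automatic when $np=O(q^2)$.

*Proof.* Let $(\Omega,\Gamma)\in\mathcal W_n$ be a local minimizer with $\alpha(\Gamma)\ge\epsilon$. This time normalize by $\operatorname{tr}A=p$. Put $\Delta=\Gamma-\Gamma_0$, so that $\|A-I\|$ and $\|\Delta\|$ are at most $\delta=C\delta_n$. By (7) and $p=O(q)$,

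$$
\|S_2(A-I)\|_F\le\gamma\delta\sqrt q=o(q\sigma),\qquad\|S_2(I)-I\|_F\le Cq\sigma. \tag{17}
$$

Write $t=\rho_2/\sigma$, $d=\|\Delta\|_F/(q\sigma)$ and $a_n=|\Gamma_0|_1/(q^2\sigma)\to0$. By (4),

$$
\Psi_0-\Gamma^{-1}=\Psi_0^{1/2}(I-S_2(A))\Psi_0^{1/2}-\rho_2Z_2 .
$$

Take the inner product with $\Delta$. The left side gives at least $c\|\Delta\|_F^2$, and $-\langle\Delta,Z_2\rangle\le|\Gamma_0|_1$. Hence $cd^2\le Cd+ta_n$. Also, (6) and $|\Gamma|_1\le|\Gamma_0|_1+q\|\Delta\|_F$ give $t\epsilon\le C(a_n+d)$. So $d$ and $t$ are bounded.

Let $J$ be the set of isolated vertices of $\Gamma_0$, so that $|J|\ge q-s_2$. Both $\Gamma_0$ and $\Psi_0$ split off an identity block on $J$. Expanding the inverse gives

$$
(\Gamma^{-1})_{JJ}=I-\Delta_{JJ}+R',\qquad\|R'\|_F\le C\delta\|\Delta\|_F=o(q\sigma).
$$

By (4), (17) and Lemma 2.4(a), the coordinates of $-v(\Gamma)/\sigma$ inside $J$ equal $\operatorname{soft}_t(y)$ for some $y$ within $o(q)$ of the corresponding coordinates of $\zeta$.

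There are $o(q^2)$ other pairs. They contribute at most $|\Gamma_0|_1+o(q)\|\Delta\|_F=o(q^2\sigma)$ to $|\Gamma|_1$. Since $\|(\Gamma^{-1})_{JJ}\|=1+o(1)$, Lemma 2.4(c) and (6) give $t\alpha(t)\le2\mu(t)+o(1)$. Therefore $t\le t_*+o(1)$, and $\alpha(\Gamma)=\alpha(t)+o(1)\ge\alpha_*-o(1)$. $\square$

## 3. Consequences for the earlier consistency theorem

### 3.1. A counterexample to [3, Theorem 2.1]

Let $p=q\to\infty$ with $\log p=o(n)$, and let $\Gamma_0=I$. Let $\Omega_0$ have unit diagonal and $s_1/2$ disjoint edges of weight $1/2$, where $2\le s_1=o(p)$. Use the tuning suggested in [3]:

$$
\lambda_1^2=\frac{\log p}{np^2(s_1+1)},\qquad\lambda_2^2=\frac{\log p}{np^2}. \tag{18}
$$

Assumptions 1–4 of [3] hold by substitution. The quantity $r_n'$ in Assumption 5 of [3] is at most 2, so that assumption holds too.

**Corollary 3.1.** *In this example, no sequence of local minimizers of $g$ satisfies (2), either with the tuning (18) or with any other positive tuning.*

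*Proof.* Under (2), both squared errors would be $O_P(\log p/n)$. With probability tending to one, the estimator would lie in $\mathcal W_n$ for $\delta_n=(\log p/n)^{1/4}$, and $\hat\Omega$ would not be diagonal. Theorem 2.1 then gives $\|\hat\Gamma-I\|_F^2\ge(r_*-o(1))p/n$, a contradiction. $\square$

If also $p=o(n)$, no consistency restriction is needed for an error bound. Take $\delta_n=\sqrt{p/n}$ and treat points inside and outside $\mathcal W_n$ separately. With probability tending to one, *every* local minimizer in this example satisfies

$$
\inf_{c>0}\big(\|c\hat\Omega-\Omega_0\|_F^2+\|\hat\Gamma/c-I\|_F^2\big)\ge(r_*-o(1))\,p/n .
$$

### 3.2. The gap in the proof

The proof in [3] aims to show that $g$ exceeds $g(\Omega_0,\Gamma_0)$ on a set $\mathcal A_p\times\mathcal B_q$, and then infers that a local minimizer exists. That inference requires the set to enclose the true parameter.

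The set fixes four Frobenius norms, namely those of the diagonal and off-diagonal parts of the two whitened perturbations. It therefore has codimension four and encloses nothing. In particular, the curve $(c\Omega_0,\Gamma_0/c)$ never meets it, because along that curve the whitened perturbations are diagonal. In the example above, $g$ decreases strictly along this curve as $c$ decreases.

### 3.3. Scope

Our results concern the unconstrained objective (1) with lasso penalties. They do not cover SCAD penalties, penalties on the diagonal, or a normalization imposed during the optimization. In particular, they do not contradict the algorithmic guarantees in [4, 5, 6]. Rescaling a local minimizer after it has been computed does not help, since $\alpha(\Gamma)$ and $\mathcal L(\Gamma)$ are scale invariant.

## 4. The exact threshold for local minimizers

We now show that Theorem 2.1 is not vacuous and that its constants are exact.

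*Assumption* 3. We have $\Gamma_0=I$ and $s_1\ge2$, and every nonzero off-diagonal entry of $\Omega_0$ has magnitude at least $\tau$.

Together with Assumption 1, this gives $|\Omega_0|_1\asymp s_1$ and $s_1=O(p)$.

*Assumption* 4. We have $p\asymp q$ and $ns_1^2/p^3\to\infty$.

This says that the signal in $|\Omega_0|_1$ dominates the accumulated noise. With Assumptions 1 and 3 it implies $p=o(n)$, but it allows $n=o(pq)$ and $s_1=o(p)$. One example is $p=q$, $n\asymp p^{3/2}$ and $s_1\asymp p^{0.9}$. We prove sharpness only under this additional assumption.

The relevant combination of the tuning parameters is

$$
\Lambda_n=\lambda_1\lambda_2\,(np)^{3/2}\,|\Omega_0|_1 .
$$

The function $h(t)=t^2\mu(t)$ has derivative $t(2\mu(t)-t\alpha(t))$. So it increases from 0 to $\Lambda_*:=h(t_*)\approx0.167$ and then decreases to 0. For $\Lambda\in(0,\Lambda_*)$, let $t^-<t_*<t^+$ be the two solutions of $h(t)=\Lambda$.

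**Theorem 4.1** (Existence threshold and sharpness). *Suppose that Assumptions 1–3 hold. Each statement below holds with probability tending to one.*

*(a) Fix $\epsilon>0$. For all positive tuning parameters with $\Lambda_n\ge\Lambda_*+\epsilon$, the function $g$ has no local minimizer in $\mathcal W_n$.*

*(b) Suppose also that Assumption 4 holds, and that the tuning is deterministic with $\Lambda_n\to\Lambda\in(0,\Lambda_*)$. There are two pairs $(\Omega^\pm,\Gamma^\pm)$ at which each factor minimizes $g$ given the other. After rescaling, both are within $O(\sqrt{p/n})$ of the truth in Frobenius norm, and*

$$
\alpha(\Gamma^\pm)=\alpha(t^\pm)+o(1),\qquad\mathcal L(\Gamma^\pm)=(r(t^\pm)+o(1))\frac q{np}.
$$

*The pair $(\Omega^-,\Gamma^-)$ is a local minimizer of $g$. The pair $(\Omega^+,\Gamma^+)$ is not.*

*(c) Under Assumption 4, for all positive tuning parameters, every local minimizer in $\mathcal W_n$ satisfies*

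$$
\mathcal L\big(\Sigma_0^{1/2}\hat\Omega\Sigma_0^{1/2}\big)=(1+o(1))\frac p{nq}.
$$

Letting $\Lambda\uparrow\Lambda_*$ in (b) shows that neither $\alpha_*$ nor $r_*$ can be increased in Theorem 2.1. Letting $\Lambda\downarrow0$ gives consistent fixed points of the alternating algorithm with an arbitrarily small fraction of false edges. So the barrier cannot be derived from first-order conditions.

The loss in (c) is that of the inverse sample covariance matrix of the $nq$ columns. In this regime the penalty therefore brings no first-order gain for the row factor.

For the example in Section 3.1, the tuning (18) gives $\Lambda_n\asymp\sqrt{ns_1/p}\,\log p$. If $ns_1\ge p$, part (a) shows that there is no consistent local minimizer at all, although all five assumptions of [3] hold.

## Appendix. Proof of Theorem 4.1

**Part (a).** Let $(\Omega,\Gamma)\in\mathcal W_n$ be a local minimizer, normalized by $\operatorname{tr}\Gamma=q$. The normalization does not change $\lambda_1\lambda_2$.

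Every entry of $\Omega$ is within $C\delta_n$ of the corresponding entry of $\Omega_0$. By Assumption 3,

$$
|\Omega|_1\ge(1-o(1))|\Omega_0|_1>0. \tag{19}
$$

So (16) applies. Using (5) and $\lambda_2=t\sigma/q$, we get

$$
\lambda_1\lambda_2\,\sigma^{-3}|\Omega|_1=\frac{t^2|\Gamma|_1}{q^2\sigma}=h(t)+o(1)\le\Lambda_*+o(1).
$$

Together with (19), this gives $\Lambda_n\le\Lambda_*+o(1)$.

**Part (b).** Here $\gamma\asymp n^{-1/2}$ and $q\sigma\asymp\sqrt{p/n}\to0$. Define $\mathcal K$ as before, with $\delta=(p/n)^{1/4}$.

Every positive definite pair can be written uniquely as $(c\Omega,\Gamma/c)$ with $\operatorname{tr}\Gamma=q$. Parametrize the scale by $t=q\lambda_2/(c\sigma)$, and write $\Omega=\Omega_0^{1/2}A\Omega_0^{1/2}$. In these coordinates, $pq\,g$ equals a constant plus

$$
Q_t(A,\Gamma)=F(A,\Gamma)+q\rho_1(t)|\Omega|_1+p\rho_2(t)|\Gamma|_1,\qquad
\rho_1(t)=\frac{q\Lambda_n}{nt|\Omega_0|_1},\quad\rho_2(t)=t\sigma .
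$$

Restrict $t$ to a fixed compact subinterval of $(0,\infty)$ that contains $t^-$ and $t^+$ in its interior. By Assumption 4, $p\rho_1(t)=o(\sqrt{p/n})$ there.

Let $(A_t,\Gamma_t)$ be the unique minimizer of $Q_t$ on $\mathcal K$, let $\Omega_t$ correspond to $A_t$, and let $M(t)$ be the minimum value. Apply (10) at the point $(I,I)$, taking zero as the subgradient of $|\Gamma|_1$. This gives

$$
\|A_t-I\|_F+\|\Gamma_t-I\|_F\le C\big(\gamma\sqrt p+p\rho_1(t)\big)\le C\sqrt{p/n}. \tag{20}
$$

Thus the norm constraints in $\mathcal K$ are inactive. Moreover,

$$
\big||\Omega_t|_1-|\Omega_0|_1\big|\le Cp\sqrt{p/n}=o(|\Omega_0|_1).
$$

The first-order conditions are (9), with an extra term $\omega I$ on the right side of the second equation for the trace constraint. This term does not affect off-diagonal entries, so (13) still holds. By (8) and (20),

$$
\|y-\xi\|_2\le C(\gamma+\delta)\sigma^{-1}\sqrt{p/n}=o(q).
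$$

Lemma 2.4 now gives the three asymptotic identities in (16) for $\Gamma_t$, uniformly in $t$.

The minimizer is unique and $\mathcal K$ is compact. By Danskin's theorem, $M$ is continuously differentiable, with

$$
tM'(t)=p\rho_2(t)|\Gamma_t|_1-q\rho_1(t)|\Omega_t|_1=\frac{q^2}{nt}\big(h(t)-\Lambda+o(1)\big). \tag{21}
$$

On a small fixed interval around $t^-$, the derivative $M'$ is negative at the left endpoint and positive at the right endpoint. So $M$ has an interior minimizer $\hat t^-$ there, and (21) gives $\hat t^-=t^-+o(1)$. The point $(\hat t^-,A_{\hat t^-},\Gamma_{\hat t^-})$ minimizes $Q$ over the product of this interval and $\mathcal K$, and lies in its relative interior. It therefore defines a local minimizer $(\Omega^-,\Gamma^-)$ of $g$.

Similarly, (21) and the intermediate value theorem give a zero $\hat t^+=t^++o(1)$ of $M'$. It defines $(\Omega^+,\Gamma^+)$.

Take the inner products of the two first-order equations with $A_t/p$ and $\Gamma_t/q$, respectively, and subtract. We obtain

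$$
\omega=\rho_1(t)|\Omega_t|_1/p-\rho_2(t)|\Gamma_t|_1/q .
$$

This vanishes at every zero of $M'$. Hence both pairs satisfy (4). Since $g$ is convex in each factor, each factor minimizes $g$ given the other. Since $\alpha(t^+)<\alpha_*$ and $\Gamma^+$ is not diagonal, Theorem 2.1 shows that $(\Omega^+,\Gamma^+)$ is not a local minimizer.

By (3), the formula for $\mathcal L(\Gamma^\pm)$ follows once we show that $V=\operatorname{diag}(\Gamma_t-I)$ has $\|V\|_F=o(q\sigma)$. The matrix $V$ is diagonal and traceless, so the second first-order equation gives

$$
\langle V,\Gamma_t^{-1}-I\rangle=\langle V,S_2(I)-I\rangle+\langle V,S_2(A_t-I)\rangle .
$$

The left side is $-\|V\|_F^2+O(\delta\|V\|_F\|\Gamma_t-I\|_F)$. Using (8), we obtain

$$
\|V\|_F\le\|\operatorname{diag}(S_2(I)-I)\|_F+C\gamma\|A_t-I\|_F+C\delta\|\Gamma_t-I\|_F .
$$

The first term has expected square $2q\sigma^2$, and the other two are $o(q\sigma)$ by (20). This completes (b).

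**Part (c).** Normalize as in (a). By (5), (16) and (19), we have $\rho_1\le Cq/(ns_1)$. Assumption 4 then gives $p\rho_1=o(\sqrt{p/n})$. By (7),

$$
\|S_1(\Gamma-I)\|_F\le C\gamma\delta_n\sqrt q=o(\sqrt{p/n}).
$$

Put $E=S_1(I)-I$, so that $\|E\|_F\le C\sqrt{p/n}$. The first equation in (9) gives $\|A^{-1}-I-E\|_F=o(\sqrt{p/n})$. Since $\|A-I\|=o(1)$, it follows that

$$
\|A-I+E\|_F=o(\sqrt{p/n}).
$$

Lemma 2.4, applied to the transposed matrices $X_i^\top$ with $t=0$, gives $\|E_{\rm off}\|_F^2=(1+o(1))p^2/(nq)$. The diagonal of $E$ has expected squared norm $2p/(nq)$, which is negligible in comparison. Now (3) yields $\mathcal L(A)=(1+o(1))p/(nq)$. $\square$
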